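\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ze}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Post}{\mathbf{Post}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\Nsc}{N^{\mathrm{sc}}}
\newcommand{\Nca}{N^{\mathrm{ca}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
Symbolic methods for networked control systems (NCS) assume bounds on the delays and on the number of consecutive dropouts. A channel with independent random losses violates any such bound almost surely. This work treats random networks directly. The plant is a finite model with worst-case and probabilistic uncertainty, the specification is $\omega$-regular, and controllers are deterministic. Measurement packets carry the states of the plant and of the specification automaton, together with an acknowledgment. They suffer i.i.d.\ delays with an arbitrary unbounded law, and may be lost or reordered. Control packets travel over an independent i.i.d.\ channel, on which they either meet a fixed deadline or are lost.

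We show how to compute, from rational data, a finite-state controller that achieves a fraction $1-\eps$ of the optimal worst-case probability of satisfying the specification, and that achieves probability one whenever the optimum is one. For a given NCS, the controller depends only on the first $O(\log(1/\eps))$ probabilities of the measurement delay law. Almost-sure realizability depends on that law only through the smallest possible delay. The synthesis result extends to sampled Lipschitz plants with finitely many inputs on a bounded domain, up to an arbitrarily small disturbance margin. When the two channels share one medium and are no longer independent, no algorithm approximates the optimal probability.
\end{abstract}

\title[Symbolic Control over Random Networks]{Symbolic Control of Networked Systems with Unbounded Random Measurement Delays and Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
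\maketitle

\section{Introduction}
In a networked control system (NCS) the feedback loop is closed over a packet network, which may quantize, delay, reorder or drop the data. Stability under such effects has been studied at length, also for random networks \cite{SSF07}. For specifications in linear temporal logic (LTL), or given by automata on infinite strings, the standard tool is a finite \emph{symbolic model} \cite{Tab09}. Symbolic models of NCS were constructed by Borri, Pola and Di Benedetto \cite{BPD12,BPD19}, and by Zamani, Mazo, Khaled and Abate \cite{ZMKA18}, who derive them from a symbolic model of the plant alone. These constructions let an adversary choose the delays within fixed bounds. Dropouts are absorbed into the delays by bounding the number of consecutive losses. The first problem left open in \cite{ZMKA18} is to treat networks that are described by probabilities.

There are three obstacles. With unbounded delays, the packets in flight give the closed loop infinitely many states. The controller does not see the current state, and under partial observation the optimal probability of reaching a target cannot in general be approximated, even for finite systems \cite{MHC03}. Finally, the obvious truncation is wrong. If a random network is forced to deliver a packet after $M$ consecutive losses, the optimal probability can equal $1$ for every $M$ although its true value is $1/2$ (Section \ref{sec:example}).

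In this article we solve the problem for periodic sampling and two independent i.i.d.\ channels. The measurement channel has an arbitrary unbounded delay law, possibly with losses. On the control channel a packet is lost unless it meets a fixed deadline. Neither channel has a bound on consecutive losses. Controllers are deterministic, and the nondeterminism of the plant is resolved by a causal adversary that knows the delay of every measurement already sent. The sensor reports the state of the plant, the state of the specification automaton, and an acknowledgment of the last accepted control packet. For finite plant models we prove the following.
\begin{itemize}
\item[(a)] The optimal probability of satisfying the specification is approximated from above, with an explicit error bound, by the values of finite games of perfect information (Theorem \ref{thm:model}).
\item[(b)] For rational data one can compute a finite-state controller that achieves a fraction $1-\eps$ of the optimum over all controllers. It achieves probability one if the optimum is one. It does not depend on the tail of the delay law (Theorem \ref{thm:synthesis}).
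\item[(c)] Whether the specification can be enforced almost surely depends on the measurement channel only through its \emph{smallest} delay (Corollary \ref{cor:as}). In the bounded worst-case model of \cite{ZMKA18}, by contrast, nothing is lost by prolonging every delay to the \emph{largest} one.
\end{itemize}
Result (b) carries over to sampled Lipschitz plants with finitely many inputs on a bounded domain, at the price of an arbitrarily small disturbance margin (Corollary \ref{cor:nonlinear}). It fails if the two channels are correlated (Proposition \ref{prop:shared}).

The finite games differ from the obvious truncation in one respect: the adversary may also \emph{reveal} the state whenever it likes. This prevents the controller from waiting for a guaranteed delivery. The main work is to show that the remaining truncation error does not accumulate over an infinite horizon, where events of very different orders of probability compete.

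\section{Notations and Basic Concepts}
\subsection{Notations}
We write $\N_0$ for the nonnegative integers, $[a;b]$ for $[a,b]\cap\Ze$, and $\mathbf 1_Y$ for the indicator function of a set $Y$. Inequalities between functions are pointwise. A lost packet has delay $\infty$, and sums over delays include this value.

\subsection{Systems and specifications}
\begin{definition}
A \emph{system} is a tuple $S=(Z,z_0,U,\Post,c)$, where $Z$ is a finite set of states, $z_0\in Z$ is the initial state, $U$ is a finite set of inputs, each $\Post_u(z)$ is a nonempty finite set of probability distributions on $Z$, and $c:Z\to[0;m]$ assigns priorities. An infinite sequence of states is \emph{winning} if the largest priority occurring infinitely often is even.
\end{definition}
When $u$ is applied at $z$, an adversarial \emph{environment} selects $\mu\in\Post_u(z)$, and the next state is drawn from $\mu$. The usual nondeterministic symbolic models are those in which every $\mu$ is a point mass. Every $\omega$-regular specification, in particular every LTL formula, takes the above form after a product with a deterministic parity automaton.

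\subsection{Known results}
We use the following facts.
\begin{itemize}
\item[(F1)] A finite turn-based stochastic parity game has a value. Both players have optimal deterministic positional strategies, which are optimal also against randomized history-dependent opponents \cite{CJH04}.
\item[(F2)] In a finite Markov decision process (MDP), the minimal probability of a parity condition is computable in polynomial time from rational data. Whether it equals one depends only on the supports of the distributions \cite{BK08,CJH04}.
\item[(F3)] No algorithm distinguishes the probabilistic finite automata that accept some word with probability above $3/4$ from those that accept every word with probability at most $1/4$ \cite{MHC03}.
\end{itemize}

\section{Models of Networked Control Systems}
\subsection{The network}
The plant is a system with state set $X$ and input set $U\cup\{\bot\}$, where $\bot$ means that no new control packet is available. A zero-order hold is modelled by storing the held value in the state. The state also includes that of the specification automaton, which therefore runs at the sensor. As in \cite{ZMKA18}, packets are time-stamped and the actuator rejects outdated ones. At each time $k\in\N_0$ the following happens, in this order.
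\begin{enumerate}
\item If $k\geq1$, the sensor sends $(k,x_k,a_k)$. This packet arrives at time $k+\Nsc_k$.
\item The controller receives the measurement packets due at time $k$ and sends $(k,u_k)$. This packet arrives at time $k+\Nca_k$.
\item The actuator accepts the most recent control packet arriving at time $k$, provided that it is more recent than all packets accepted before. The plant input $v_k$ is its content, or $\bot$ if no packet is accepted.
\item The environment selects $\mu\in\Post_{v_k}(x_k)$, and $x_{k+1}$ is drawn from $\mu$.
\end{enumerate}

\begin{assumption}\label{ass}
All delays are independent, and those on the same channel are identically distributed. The delays $\Nca_k$ take values in $[0;e]\cup\{\infty\}$ for some $e\in\N_0$. The delays $\Nsc_k$ take values in $\N_0\cup\{\infty\}$, have a smallest possible value $d<\infty$, and are \emph{unbounded}: $\PP(\Nsc_k>i)>0$ for every $i\in\N_0$.
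\end{assumption}
Unboundedness holds, in particular, whenever measurements can be lost. The acknowledgment is $a_k=\min\{k-j,e+2\}$, where $j$ is the time stamp of the last control packet accepted before time $k$, and $j=-1$ if there is none. The state $x_0$ and the inputs $u_0,\dots,u_{d-1}$ form the given initial condition.

\subsection{Controllers and environments}
A \emph{controller} $C$ determines $u_k$, for $k\geq d$, as an arbitrary function of $k$, the packets received so far, and their arrival times. At step (4) of time $k$, the environment knows $C$, the states $x_0,\dots,x_k$, the acknowledgments $a_0,\dots,a_{k+1}$, and the delays $\Nsc_1,\dots,\Nsc_k$. It has no other information about the network. We define
\[
\val(C)=\inf_{\text{environments}}\PP(x_0x_1x_2\cdots\text{ is winning}),\qquad \val^*=\sup_C\val(C).
\]

\subsection{Describing NCS by a normal form}
Let $\nu$ be the law of the excess delay $D_k=\Nsc_k-d$, so that $0<\nu(0)<1$. The state augmentation of \cite{ZMKA18} removes both the control channel and the latency $d$.

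\begin{lemma}\label{lem:normal}
Under Assumption \ref{ass} one can construct a system $S=(Z,z_0,U,\Post,c)$ with $n=|X|(e+2)|U|^{e+d}$ states such that the NCS has the same controllers, with the same values, as the following loop. At each time $k\geq1$ the packet $(k,z_k)$ is sent and arrives at time $k+D_k$. The controller then applies an input to $S$ directly. The environment knows $z_0,\dots,z_k$ and $D_1,\dots,D_k$.
\end{lemma}
The proof is given in the Appendix. From now on we work with this normal form. A time $k$ is \emph{fresh} if $k=0$ or $D_k=0$. At a fresh time the controller knows the current state. We let
\[
q=\nu(0)\cdot\min\{\mu(y)\mid \mu\in\Post_u(z),\ u\in U,\ y,z\in Z,\ \mu(y)>0\}.
\]
The measurement channel is an \emph{erasure channel} if $\nu$ has support $\{0,\infty\}$.

\section{Symbolic Models for NCS}
A \emph{mailbox} $b$ is a finite set of triples $(r,D,z)$ with $1\leq r\leq D<\infty$. Each triple describes a packet with delay $D$ and content $z$ that will arrive in $r$ steps. Suppose that the next state is $y$ and that its packet has delay $D\geq1$. Then the next \emph{observation} and the next mailbox are
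\begin{align*}
o(b)&=\{(D',z)\mid(1,D',z)\in b\},\\
b[y,D]&=\{(r-1,D',z)\mid(r,D',z)\in b,\ r\geq2\}\cup\{(D,D,y)\},
\end{align*}
where the last triple is omitted if $D=\infty$. A \emph{plan} of horizon $H\geq1$ is a map $\sigma$ from sequences of fewer than $H$ observations to $U$.

\begin{definition}
The game $\mathcal G_H$ has positions $Z$, starts at $z_0$, and is played in rounds. At position $z$ the maximizer announces a plan of horizon $H$. The system then runs under this plan from $z$, with an empty mailbox. The minimizer selects the distributions, and sees each new state and each new delay. The round ends at the next fresh time or after $H$ steps, whichever comes first. \emph{The minimizer may also end it after any earlier step.} The state at the end of the round is the next position. The maximizer wins if the sequence of positions is winning.
\end{definition}
Within a round, delays above $H$ have the same effect as $\infty$ and can be identified with it. Hence only finitely many plans and responses need to be distinguished, and $\mathcal G_H$ is a finite turn-based stochastic parity game. Let $v_H$ be its value.

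For $\eps\in(0,1)$ we fix the constants
\begin{equation}\label{eq:const}
s=2n+1,\quad \zeta=\frac{\eps}{7s},\quad \gamma=\frac{4s}{q\zeta},\quad K=\frac{4s}{q},\quad \eta=\frac{\zeta q^2}{3\gamma^{s}},
\end{equation}
and the grid $\Gamma=\eta\Ze\cap[-K-1,K+1]$. Let $R$ be the least integer with $2K(1-\nu(0))^R\leq\eta$, so that
\[
R=O\Big(\frac{n}{\nu(0)}\log\frac{n}{q\eps}\Big).
\]
The law $\nu_R$ is obtained from $\nu$ by moving the mass of all delays above $R$ to $\infty$. Let $\mathcal B$ be the finite set of mailboxes that can be obtained from the empty one using delays in the support of $\nu_R$. We put $\mathcal O=\{o(b)\mid b\in\mathcal B\}$, $L=|\mathcal B|$, and $H_\eps=|\Gamma|^{snL}$.

\begin{theorem}\label{thm:model}
Consider an NCS with a finite plant that satisfies Assumption \ref{ass}. Then $\val^*\leq v_H$ for every $H\geq1$. If $H\geq H_\eps$, then $\val^*\geq(1-\eps)v_H$, and $v_H=1$ implies $\val^*=1$.
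\end{theorem}
The proof is given in the Appendix.

\section{Symbolic Controller Synthesis and Refinements}
\subsection{Symbolic controller synthesis}
A strategy in $\mathcal G_H$ does not say what to do after $H$ steps without a fresh packet. We obtain actual controllers by solving finite safety problems.

A \emph{target} is a tuple $t=(t_1,\dots,t_s)$ of functions $Z\to\Gamma$. A \emph{promise} is a tuple $\alpha=(\alpha_1,\dots,\alpha_s)$ of functions $Z\times\mathcal B\to\Gamma$. There are $H_\eps$ promises. The number $\alpha_j(z,b)$ is meant as a lower bound on the expectation of $t_j$ at the next fresh time, should the current state and mailbox be $z$ and $b$.

A \emph{move} consists of an input $u$ and one successor promise $\alpha^o$ for each $o\in\mathcal O$. For a given target $t$, the move is \emph{enabled} at $\alpha$ if
\begin{equation}\label{eq:promise}
\alpha_j(z,b)\leq\sum_{y}\mu(y)\Big[\nu(0)\,t_j(y)+\sum_{D\geq1}\nu_R(D)\,\alpha^{o(b)}_j\big(y,b[y,D]\big)\Big]
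\end{equation}
for all $j\in[1;s]$, $z\in Z$, $b\in\mathcal B$ and $\mu\in\Post_u(z)$. A set of promises is \emph{invariant} if each of its elements has an enabled move with all successors in the set. Let $\mathcal A(t)$ be the largest invariant set, and fix one such move for each of its elements. This defines a finite machine, which applies the input of the current move and passes to $\alpha^o$ on observing $o$.

The target $t$ is \emph{admissible at $z$} if some $\alpha\in\mathcal A(t)$ has $\alpha_j(z,\emptyset)\geq0$ for all $j$. We fix one such $\alpha$ as the initial state of the machine at $z$. The zero target is admissible everywhere.

An assignment of an admissible target $t^z$ to every $z$ defines a finite-state controller. At a fresh time with state $z$, it starts the machine of $t^z$. It feeds this machine the packets that were sent after that time and have excess delay at most $R$, and discards all others. The closed loop is a finite MDP for the environment. Its transitions depend on $\nu$ only through $\nu_R$, and its value is the value of the controller, because the delays of discarded packets give the environment nothing but random bits. Let $C_\eps$ be the best of these finitely many controllers.

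\begin{theorem}\label{thm:synthesis}
Consider an NCS with a finite plant that satisfies Assumption \ref{ass}, and let $\eps\in(0,1)$. Then
\[
\val(C_\eps)\geq(1-\eps)\val^*,\qquad\text{and}\qquad \val^*=1\ \Longrightarrow\ \val(C_\eps)=1 .
\]
The controller $C_\eps$ and its value depend only on $S$, $\eps$ and $\nu(0),\dots,\nu(R)$. They are computable when these data are rational.
\end{theorem}
The proof is given in the Appendix. Thus two unbounded laws that agree on $[0;R]$ have optimal probabilities within a factor $1-\eps$ of each other, whether the remaining mass is a light tail, a heavy tail or a loss probability. For almost-sure satisfaction even less matters.

\begin{corollary}\label{cor:as}
Fix a finite plant, the initial condition, the control channel and $d$. Under Assumption \ref{ass}, either $\val^*<1$ for every measurement channel with smallest delay $d$, or a single finite-state controller, using only packets with delay exactly $d$, has value one on all of these channels. It is decidable which case holds.
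\end{corollary}
The proof is given in the Appendix. In particular, almost-sure realizability has no critical measurement loss probability inside $(0,1)$.

\begin{remark}
Theorems \ref{thm:model} and \ref{thm:synthesis} also hold for a bounded law $\nu$ if $R$ is taken to be the largest possible excess delay. Then $\nu_R=\nu$, and the proof of Lemma \ref{lem:fold} needs no comparison of late packets with lost ones.
\end{remark}

\subsection{Symbolic controller refinement}
Consider a sampled nonlinear plant
\[
\Sigma_r:\qquad \xi_{k+1}\in F(\xi_k,\bar u_k)+[-r,r]^p,
\]
where $\bar u_k$ is the value in the zero-order hold, $U$ is finite, and the environment chooses the disturbance. Let $\mathsf D\subset\R^p$ be a bounded box, partitioned into finitely many labelled boxes with rational corners, and let $\xi_0\in\mathsf D$ be rational. The specification requires that the state stay in $\mathsf D$ and that the sequence of labels be accepted by a given deterministic parity automaton. We assume that each $F(\cdot,u)$ has a known Lipschitz constant on $\mathsf D$ and can be evaluated to any precision at rational points.

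Let $\val^*_r$ be the optimal probability for $\Sigma_r$ when the sensor transmits the exact value of $\xi_k$, along with the held input, the automaton state and the acknowledgment.

\begin{corollary}\label{cor:nonlinear}
Consider such a plant and a network that satisfies Assumption \ref{ass} and whose delay probabilities are computable rational numbers. Given rational $r\geq0$, $r'>r$ and $\eps\in(0,1)$, one can compute a finite quantizer and a finite-state controller whose value on $\Sigma_r$ is at least $(1-\eps)\val^*_{r'}$, and equals one if $\val^*_{r'}=1$.
\end{corollary}
The proof is given in the Appendix.

\subsection{A shared medium}
Independence of the two channels cannot be dropped. Suppose that at each time a fair coin gives the medium either to the sensor or to the controller. The packet of the winner arrives at once, and the other packet is lost. Taken separately, each channel is of the kind allowed in Assumption \ref{ass}.

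\begin{proposition}\label{prop:shared}
On this network, no algorithm distinguishes $\val^*>3/4$ from $\val^*\leq1/4$ for finite probabilistic plants with a reachability specification.
\end{proposition}
The proof is given in the Appendix.

\section{Complexity Analysis}
By \eqref{eq:const}, $|\Gamma|=(n/(q\eps))^{O(n)}$. The controller $C_\eps$ stores the state at the last fresh time, a promise, and the time elapsed since then, capped at $R+1$. It therefore has at most
\[
n(R+2)H_\eps=\big(n/(q\eps)\big)^{O(n^3L)}
\]
states. Each set $\mathcal A(t)$ is found by repeatedly deleting the promises that have no enabled move into the remaining set, and there are at most $|U|H_\eps^{L}$ moves. There are at most $|\Gamma|^{sn^2}$ assignments, each evaluated by (F2). The total time is a polynomial in the length of the data times $(n/(q\eps))^{O(n^4L^2)}$.

For an erasure channel $L=1$. The time is then singly exponential in the size of $S$, and polynomial in $1/\eps$ for a fixed NCS. In general $L\leq(1+nR)^R$, and the bound is doubly exponential in a polynomial of $n$, $1/\nu(0)$ and $\log(1/(q\eps))$. These bounds establish computability. We do not claim that the enumeration is practical.

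\section{Example}\label{sec:example}
Let the control channel be perfect, and let each measurement arrive at once or be lost, with probability $1/2$ each. The plant starts in the state $\mathsf{idle}$ and stays there until the input $\mathsf{go}$ is applied. The environment then moves it to $\mathsf{left}$ or $\mathsf{right}$. If the next input names the correct side, the plant enters an absorbing goal state. Otherwise it enters an absorbing failure state. The specification is to reach the goal.

Here $\val^*=1/2$. The controller succeeds if the measurement after $\mathsf{go}$ arrives. The environment knows what the controller will do if that measurement is lost, and chooses a side on which this fails.

Now bound the number of consecutive losses by some $M\geq1$. If the losses are adversarial, as in \cite{ZMKA18}, the value is $0$, since the adversary drops only the measurement after $\mathsf{go}$. If they are random, with a delivery forced after $M$ losses in a row, the value is $1$, since the controller waits for $M$ losses and then applies $\mathsf{go}$. Neither answer improves as $M$ grows.

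In $\mathcal G_H$ the minimizer ends the round whenever the state is $\mathsf{idle}$. Hence $\mathsf{go}$ can only be applied as the first input of a round, and $v_H=1/2$ for every $H\geq2$.

\section{Relationship to Adjacent Work}
The symbolic models in \cite{BPD12,BPD19,ZMKA18,KRZ18} treat bounded worst-case delays and losses. Games under delayed control \cite{CFL21,FKWZ25} likewise have a constant or bounded delay in each play. MDPs observed through an erasure channel are approximated by truncation in \cite{CL23}, for discounted rewards, where errors do not accumulate.

The closest results concern \emph{revealing} partially observable MDPs, in which every visited state is announced with positive probability. Belly et al.\ \cite{BFG25} decide almost-sure parity objectives for this class. Asadi, Chatterjee, Lurie and Saona \cite{ACLS26} approximate the value in exponential time and show that value one is attained. For an erasure channel and a plant without nondeterminism, the computability statements above follow from their work.

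We go beyond those results in two ways. First, unbounded delays give infinitely many hidden states. Second, the plant is nondeterministic, as abstractions of continuous systems usually are. The method of \cite{ACLS26} reduces the problem to reaching the almost-surely winning states. That reduction fails against an adversary, who may stay away from those states forever and still lose. For general two-player games of partial information, the revealing property does not even make almost-sure winning decidable \cite{BFG25}. Our proof uses that the environment sees the state and can predict the controller's reaction to future packets. Against a fully informed opponent in a finite game, almost-sure winning \emph{with finite memory} is decidable \cite{CDNV14}, whereas we compare with all deterministic controllers and treat the optimal probability. Long-run average values of hidden stochastic games are approximated under a Doeblin condition in \cite{CLSZ26}.

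Several tools are borrowed. Replacing priorities by stopping probabilities of different orders goes back to \cite{dAHM03}. Invariant sets of promises are a finite version of the self-generating sets of \cite{APS90}. The last change of scale in the main proof expresses the insensitivity of stochastic games to small relative errors, known from \cite{Sol03}. Corollary \ref{cor:nonlinear} combines Theorem \ref{thm:synthesis} with the abstractions of \cite{RWR17} and the robust completeness argument of \cite{Liu17}. Resetting a probabilistic automaton upon observation, as in Proposition \ref{prop:shared}, is in the spirit of the undecidability proofs of \cite{BFG25}.

\section{Discussion and Conclusions}
Under Assumption \ref{ass}, near-optimal deterministic controllers for $\omega$-regular specifications can be computed from a finite model of the plant. No bound is needed on the measurement delays, or on the number of consecutive losses in either channel.

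The following cases are not covered: 1) control packets that are accepted after arbitrarily long delays; 2) networks without acknowledgments; 3) randomized controllers, and environments that do not know the delays of measurements in flight; and 4) random transmission intervals. We also do not know whether the second exponential for general delay laws is necessary.

\section{Appendix}
\subsection{The normal form and the upper bound}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Let $z_k=(x_k,a_k,u_{k-e},\dots,u_{k+d-1})$, with a fixed input in place of those with negative index, and give $z_k$ the priority of $x_k$. The input of $S$ at time $k$ is $u_{k+d}$. It is a function of the packets $j$ with $j+D_j\leq k$. From such a packet and its own past inputs, the controller recovers $z_j$.

Condition on the history known to the environment before step (3) of time $k$. The control packets that can still be accepted are those with time stamp $k-i$, where $0\leq i\leq\min\{a_k-1,e\}$. All that is known about them is that $\Nca_{k-i}\geq i$, and their delays remain independent. So packet $k-i$ is accepted with probability
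\[
\frac{\PP(\Nca=i)}{\PP(\Nca\geq i)}\prod_{l<i}\frac{\PP(\Nca>l)}{\PP(\Nca\geq l)}=\PP(\Nca=i).
\]
In that case $v_k=u_{k-i}$ and $a_{k+1}=i+1$. With the remaining probability, $v_k=\bot$ and $a_{k+1}=\min\{a_k+1,e+2\}$. The pair $(a_k,a_{k+1})$ identifies the outcome.

Choosing a plant distribution after seeing the outcome is the same as choosing one for each outcome in advance. Each such choice gives a distribution of $z_{k+1}$, and these distributions form $\Post_{u_{k+d}}(z_k)$.
\end{proof}

\begin{lemma}\label{lem:fresh}
For every controller and environment, almost surely every state that is visited infinitely often is visited at infinitely many fresh times.
\end{lemma}
\begin{proof}
Let $p_k$ be the conditional probability, given the history at time $k$, that $z_{k+1}=y$. The conditional probability that moreover $D_{k+1}=0$ is $\nu(0)p_k$. By L\'evy's extension of the Borel--Cantelli lemma, almost surely each of the two events occurs infinitely often if and only if $\sum_kp_k=\infty$.
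\end{proof}

\begin{lemma}\label{lem:upper}
For every $H\geq1$ we have $\val^*\leq v_H$.
\end{lemma}
\begin{proof}
Fix a controller $C$ and, by (F1), an optimal positional strategy of the minimizer in $\mathcal G_H$. The environment divides time into rounds, of which $C$ need not be aware.

Suppose that a round starts at time $k$. The environment knows the contents and arrival times of all packets sent up to time $k$. Hence, until the next fresh time, the inputs of $C$ at times $k,\dots,k+H-1$ are a known function of the observations produced by the packets sent after time $k$. This function is a plan. The environment plays the minimizer's response to this plan at position $z_k$, and starts a new round when the round of $\mathcal G_H$ ends.

The states at the ends of rounds are then distributed as the positions in a play of the minimizer's optimal strategy against a randomized history-dependent opponent. They form a winning sequence with probability at most $v_H$. Every fresh time after $0$ ends a round. By Lemma \ref{lem:fresh}, this sequence is therefore almost surely winning exactly when the whole run is. Thus $\val(C)\leq v_H$.
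\end{proof}

\subsection{Analysis of one round}
Fix a plan $\sigma$ of horizon $H$ and a function $f:Z\to\R$. For a sequence $h$ of observations, define $\beta^f_h(z,b)=f(z)$ if $|h|=H$. For $|h|<H$, let $\beta^f_h(z,b)$ be the minimum over $\mu\in\Post_{\sigma(h)}(z)$ of
\begin{equation}\label{eq:rec}
\sum_y\mu(y)\Big[\nu(0)f(y)+\sum_{D\geq1}\nu(D)\min\big\{f(y),\ \beta^f_{h\,o(b)}(y,b[y,D])\big\}\Big].
\end{equation}
The inner minimum is the option to end the round. By backward induction, $\beta^f_\emptyset(z,\emptyset)$ is the least expectation of $f$ at the next position that the minimizer can achieve against $\sigma$ from $z$. We call $f$ \emph{feasible} for $(\sigma,z)$ if this number is nonnegative. The feasible functions form a closed convex cone, and every function above a feasible one is feasible.

The first lemma shows that large values of $f$ can be replaced by a moderate positive constant.

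\begin{lemma}\label{lem:trunc}
Let $f$ be feasible for $(\sigma,z)$ and let $Y\subseteq Z$. Let $g:Z\to[-M,M]$ agree with $f$ outside $Y$. Then $g'=g+(2M/q)\mathbf 1_Y$ is feasible for $(\sigma,z)$.
\end{lemma}
\begin{proof}
We show by backward induction that $\beta^{g'}_h\geq\min\{\beta^f_h,M\}$. This holds for $|h|=H$, since $g'\geq M$ on $Y$. For $|h|<H$, fix $\mu$ in \eqref{eq:rec}.

Suppose that $\mu(y)>0$ for some $y\in Y$. For $g'$, the expression \eqref{eq:rec} is an average of numbers that are at least $-M$. The term $g'(y)\geq-M+2M/q$ has weight at least $q$, so the average is at least $M$.

Otherwise $g'=f\leq M$ on the support of $\mu$. For every $y$ in this support, the induction hypothesis at the successor gives
\[
\min\{g'(y),\beta^{g'}\}\geq\min\{f(y),\beta^f,M\}=\min\{f(y),\beta^f\}.
\]
So the expression for $g'$ is at least the expression for $f$.
\end{proof}

The second lemma folds a plan into a finite machine that ignores late packets. The essential point is that no error is charged to the states at which the function vanishes.

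\begin{lemma}\label{lem:fold}
Let $H\geq H_\eps$, and let $g_1,\dots,g_s:Z\to[-K,K]$ be feasible for $(\sigma,z_*)$. Then there is a target $t$, admissible at $z_*$, such that $t_j\leq g_j+\zeta\gamma^{-s}$ everywhere, and $t_j=0$ wherever $g_j=0$.
\end{lemma}
\begin{proof}
Let $\theta=2\eta/q$. Where $g_j(y)\neq0$, let $t_j(y)$ be the least point of $\Gamma$ that is at least $g_j(y)+\theta/q$. Elsewhere let $t_j(y)=0$. The stated bound holds because $\theta/q+\eta\leq3\eta/q^2=\zeta\gamma^{-s}$.

\emph{Late packets.} Let $g$ be one of the $g_j$. Suppose that two mailboxes $b,b'$ have the same triples $(r,D,z)$ with $r\leq i$. Then
\[
|\beta^g_h(z,b)-\beta^g_h(z,b')|\leq2K(1-\nu(0))^i,
\]
and the difference is zero if $i\geq H-|h|$. This follows from \eqref{eq:rec} by induction on $i$, since for $i\geq1$ the two observations coincide and the next mailboxes agree up to $i-1$. In particular,
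\begin{equation}\label{eq:late}
\big|\beta^g_h(y,b[y,D])-\beta^g_h(y,b[y,\infty])\big|\quad
\begin{cases}\leq\eta&\text{if }D>R,\\ =0&\text{if }D>H.\end{cases}
\end{equation}

\emph{Rounding.} For $x\in[-K,K]$, let $\rd(x)=0$ if $0\leq x\leq\theta$. Otherwise let $\rd(x)$ be the largest point of $\Gamma$ that is at most $x-\theta$. Then $x-\theta-\eta\leq\rd(x)\leq x$, and $\rd(x)\geq0$ whenever $x\geq0$. For each word $h$ over $\mathcal O$ of length at most $H$, define a promise $\alpha[h]$ by
\[
\alpha[h]_j(z,b)=\rd\big(\beta^{g_j}_h(z,b)\big).
\]
We claim that for $|h|<H$ the move with input $\sigma(h)$ and successors $\alpha[ho]$ is enabled at $\alpha[h]$.

Fix $j,z,b,\mu$. Write $x=\beta^{g_j}_h(z,b)$, and let $\Xi$ be the right-hand side of \eqref{eq:promise}. We compare $\Xi$ with \eqref{eq:rec}, which is at least $x$. In each term with $D\geq1$, replacing a delay above $R$ by $\infty$ costs at most $\eta$, and rounding costs at most $\theta+\eta$. These terms have total weight at most $1-q$, and $(1-q)(\theta+2\eta)\leq\theta$. Hence
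\[
\Xi\geq x-\theta+\nu(0)\sum_y\mu(y)\big(t_j(y)-g_j(y)\big),
\]
and every summand is nonnegative.

If $g_j$ is nonzero somewhere on the support of $\mu$, the last term is at least $\theta$. Then $\Xi\geq x\geq\rd(x)$.

If $g_j$ vanishes on the support of $\mu$, then $\Xi\geq x-\theta$. This suffices unless $0\leq x\leq\theta$, in which case we need $\Xi\geq0$. All terms of \eqref{eq:rec} are now nonpositive, while their sum is at least $x\geq0$. Therefore
\[
\beta^{g_j}_{h\,o(b)}(y,b[y,D])\geq0\qquad\text{whenever }D\geq1\text{ and }\mu(y)\nu(D)>0.
\]
Since $\nu$ is unbounded, some $D>H$ has $\nu(D)>0$. By \eqref{eq:late}, the inequality then holds for $D=\infty$ as well. Rounding preserves nonnegativity, so $\Xi\geq0$. The claim follows.

\emph{Closing the loop.} The sets $\mathcal A_i=\{\alpha[h]\mid|h|\leq i\}$ are nonempty and nondecreasing, and there are at most $H$ promises. So $\mathcal A_i=\mathcal A_{i+1}$ for some $i<H$. By the claim, this set is invariant. It contains $\alpha[\emptyset]$, and $\alpha[\emptyset]_j(z_*,\emptyset)\geq0$ for all $j$ by feasibility.
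\end{proof}

\begin{lemma}\label{lem:sound}
Let $t$ be admissible at $z$, and start its machine at a fresh time with state $z$. Against every environment, the state $y$ at the next fresh time satisfies $\mathbb E\,t_j(y)\geq0$ for all $j$.
\end{lemma}
\begin{proof}
Before the next fresh time, evaluate the $j$-th component of the current promise at the current state and the mailbox of retained packets. From that time on, take the value $t_j(y)$. By \eqref{eq:promise}, this process is a bounded submartingale. Its initial value is nonnegative, and the next fresh time is almost surely finite.
\end{proof}

\subsection{From one round to the infinite horizon}
Let $\chi(y)=1$ if $c(y)$ is even, and $\chi(y)=0$ otherwise. For $\delta\in(0,1)^{[0;m]}$ and $w:Z\to\R$, put
\[
(\Phi_\delta w)(y)=(1-\delta_{c(y)})\,w(y)+\delta_{c(y)}\,\chi(y).
\]
A sequence of vectors $\delta$ is \emph{separating} if $\delta_m\to0$ and $\delta_{i-1}/\delta_i\to0$ for all $i\in[1;m]$.

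\begin{lemma}\label{lem:chain}
Let $Q$ be a stochastic matrix on $Z$. The equation $w=Q\Phi_\delta w$ has a unique solution $w_\delta$, and $w\leq Q\Phi_\delta w$ implies $w\leq w_\delta$. Along a separating sequence, $w_\delta(z)$ tends to the probability that the Markov chain $Q$ started at $z$ is winning.
\end{lemma}
\begin{proof}
The map $Q\Phi_\delta$ is a monotone contraction, which gives the first two statements. The number $w_\delta(z)$ is the expectation of $\chi$ at the final state when the chain is stopped, upon each entry into a state $y$, with probability $\delta_{c(y)}$.

With probability tending to one, the chain reaches a recurrent class before it is stopped. Let $i$ be the largest priority in that class. The expected time until the next visit to priority $i$ is bounded independently of $\delta$, so the expected remaining lifetime is $O(1/\delta_i)$. The probability of being stopped at a smaller priority is therefore $O(\max_{l<i}\delta_l/\delta_i)$, which tends to zero.
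\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:model} and \ref{thm:synthesis}]
Let $H\geq H_\eps$. We construct an assignment of admissible targets whose controller $C$ satisfies
\begin{equation}\label{eq:goal}
\val(C)\geq(1-\eps)v_H,\qquad\text{and}\qquad v_H=1\ \Longrightarrow\ \val(C)=1.
\end{equation}
By Lemma \ref{lem:upper}, $\val(C)\leq\val(C_\eps)\leq\val^*\leq v_H$, so \eqref{eq:goal} gives the bounds in both theorems. Computability follows from the construction of $C_\eps$ and (F2).

\emph{Step 1: a family of feasible functions.}
By (F1), the maximizer has an optimal positional strategy $(\sigma_z)_{z\in Z}$ in $\mathcal G_H$. Let $\delta$ run through a separating sequence. All limits below are taken along this sequence, and the dependence on $\delta$ is suppressed. Let $W,V:Z\to[0,1]$ be the unique solution of the contracting system
\[
W(z)=\beta^{V}_\emptyset(z,\emptyset)\ \text{ for the plan }\sigma_z,\qquad V=\Phi_\delta W .
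\]
Then $V-W(z)$ is feasible for $(\sigma_z,z)$.

Choosing a minimizing response at each $z$ gives $W=Q\Phi_\delta W$ for one of finitely many stochastic matrices $Q$. Each of them is winning from $z_0$ with probability at least $v_H$. By Lemma \ref{lem:chain},
\begin{equation}\label{eq:liminf}
\liminf W(z_0)\geq v_H .
\end{equation}

\emph{Step 2: the scales.}
The values of $V$ and $W$ cut $[0,1]$ into $s'\leq s$ intervals. Label them $I_1,\dots,I_{s'}$ so that their lengths satisfy $\ell_1\geq\dots\geq\ell_{s'}>0$. Pass to a subsequence on which $s'$, the left-to-right order of the labels, and the positions of all $V(y)$ and $W(y)$ among the endpoints are constant. We may also assume that the limits
\[
\rho_j=\lim\ell_{j-1}/\ell_j\in[1,\infty],\qquad j\in[2;s'],
\]
exist. A finite $\rho_j$ may be too large for our grid, so we reduce it to $\gamma$. Put $\kappa_0=0$ and $\kappa_1=1$. For $j\geq2$, put $\kappa_j=\kappa_{j-1}\rho_j/\gamma$ if $\gamma<\rho_j<\infty$, and $\kappa_j=\kappa_{j-1}$ otherwise. These numbers are nondecreasing and independent of $\delta$.

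Let $\tilde\ell_j=\kappa_j\ell_j$. Then $\tilde\ell_{j-1}/\tilde\ell_j$ tends to $\min\{\rho_j,\gamma\}$ if $\rho_j$ is finite, and to $\infty$ otherwise. Consequently, eventually,
\begin{equation}\label{eq:gap}
\sum_{i\geq j}\tilde\ell_i\leq\frac{2s}{\gamma}\,\tilde\ell_l=\frac{q\zeta}{2}\,\tilde\ell_l\qquad\text{whenever }1\leq l<j\text{ and }\kappa_j>\kappa_{j-1}.
\end{equation}

\emph{Step 3: the new lengths are almost feasible.}
Fix $z$. In this step and the next, feasibility refers to $(\sigma_z,z)$. Let $J(y)$ be the set of labels of the intervals between $W(z)$ and $V(y)$, and let $\pm$ denote the sign of $V(y)-W(z)$. Define
\[
f_j(y)=\pm\sum_{i\in J(y),\,i\geq j}\ell_i,\qquad M_j=\sum_{i\geq j}\ell_i,\qquad \tilde f(y)=\pm\sum_{i\in J(y)}\tilde\ell_i .
\]
We claim that $\hat f=\tilde f+\zeta|\tilde f|$ is eventually feasible.

Let $Y_j$ be the set of states $y$ for which $J(y)$ contains a label below $j$. Outside $Y_j$ the function $f_j$ agrees with $V-W(z)$, and $|f_j|\leq M_j$ everywhere. By Lemma \ref{lem:trunc}, $f_j+(2M_j/q)\mathbf 1_{Y_j}$ is feasible. Add these functions with the nonnegative weights $\kappa_j-\kappa_{j-1}$. The result is feasible. It vanishes where $J(y)=\emptyset$, and elsewhere it equals
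\[
\tilde f(y)+\frac2q\sum_{j>l}(\kappa_j-\kappa_{j-1})M_j,\qquad l=\min J(y).
\]
If the sum is nonzero, let $j_*$ be the first $j>l$ with $\kappa_j>\kappa_{j-1}$. The sum is at most $\sum_{i\geq j_*}\tilde\ell_i$. By \eqref{eq:gap}, this is at most $(q\zeta/2)\tilde\ell_l\leq(q\zeta/2)|\tilde f(y)|$. So $\hat f$ lies above a feasible function, which proves the claim.

\emph{Step 4: the target at $z$.}
Call $j$ a \emph{leader} if $j=1$ or $\rho_j=\infty$. The labels split into blocks of consecutive integers, each starting with its leader. A state $y$ with $J(y)\neq\emptyset$ \emph{belongs} to the block that contains $\min J(y)$. If $j$ is the leader of this block, the limit
\[
\bar f(y)=\lim\tilde f(y)/\tilde\ell_j\qquad\text{exists, and}\qquad\gamma^{-s}\leq|\bar f(y)|\leq s .
\]

Fix a leader $j$, and let $Y$ be the set of states that belong to earlier blocks. Outside $Y$ we eventually have $|\hat f|/\tilde\ell_j\leq2s$. Apply Lemma \ref{lem:trunc} to $\hat f/\tilde\ell_j$, with $M=2s$ and with $g=0$ on $Y$, and pass to the limit. Since $2M/q=K$, the following function is feasible:
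\[
g_j(y)=\begin{cases}
K&\text{if $y$ belongs to an earlier block},\\
\bar f(y)+\zeta|\bar f(y)|&\text{if $y$ belongs to the block of $j$},\\
0&\text{otherwise}.
\end{cases}
\]
Put $g_j=0$ for the remaining $j\in[1;s]$. Lemma \ref{lem:fold} gives a target $t^z$ that is admissible at $z$ and does not depend on $\delta$. We claim that eventually
\begin{equation}\label{eq:sum}
\sum_{j\text{ leader}}\tilde\ell_j\,t^z_j\leq\tilde f+3\zeta|\tilde f| .
\end{equation}
If $J(y)=\emptyset$, both sides vanish at $y$. Otherwise let $j$ be the leader of the block of $y$. The earlier leaders contribute exactly zero, because Lemma \ref{lem:fold} preserves zeros. The later leaders contribute $o(\tilde\ell_j)$. Finally,
\[
t^z_j(y)\leq g_j(y)+\zeta\gamma^{-s}\leq\bar f(y)+2\zeta|\bar f(y)| .
\]
After division by $\tilde\ell_j$, the right-hand side of \eqref{eq:sum} tends to the strictly larger number $\bar f(y)+3\zeta|\bar f(y)|$. This proves \eqref{eq:sum}.

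\emph{Step 5: absorbing the relative error.}
Let $\lambda=(1+3\zeta)/(1-3\zeta)$. Let $\pi(j)\in[1;s']$ be the position of $I_j$ counted from the left, and put $\Omega=\sum_j\lambda^{\pi(j)}\tilde\ell_j$. Let $\psi$ be the increasing piecewise linear bijection of $[0,1]$ with slope $\kappa_j\lambda^{\pi(j)}/\Omega$ on $I_j$. It does not depend on $z$.

Fix $z$, and suppose that exactly $i$ intervals lie to the left of $W(z)$. Then $\psi(V(y))-\psi(W(z))$ is at least $\lambda^{i+1}\tilde f(y)/\Omega$ if $\tilde f(y)\geq0$, and at least $\lambda^{i}\tilde f(y)/\Omega$ if $\tilde f(y)<0$. In both cases
\begin{equation}\label{eq:psi}
\psi(V(y))-\psi(W(z))\geq\frac{\lambda^i}{(1-3\zeta)\Omega}\big(\tilde f(y)+3\zeta|\tilde f(y)|\big).
\end{equation}

By \eqref{eq:gap} with $l=1$, we have $\sum_j\tilde\ell_j\leq1+\zeta$, and hence $\Omega\leq\lambda^s(1+\zeta)$. Since $\lambda^{-1}\geq1-6\zeta$, every slope of $\psi$ is at least $1-7s\zeta=1-\eps$. The ratio of any two slopes is at most $\Lambda=\kappa_{s'}\lambda^s$, which does not depend on $\delta$. The average slope is one, so for $x\in[0,1]$,
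\begin{equation}\label{eq:slopes}
\psi(x)\geq(1-\eps)x,\qquad1-\psi(x)\leq\Lambda(1-x).
\end{equation}

\emph{Step 6: the closed loop.}
Let $C$ be the controller of the assignment $z\mapsto t^z$. Fix an optimal positional strategy of the environment in the closed-loop MDP. At a fresh time, the state of this MDP is determined by the state of $S$. The states at fresh times therefore form a Markov chain $Q$ on $Z$, which does not depend on $\delta$. By Lemma \ref{lem:fresh}, it is winning from $z_0$ with probability $\val(C)$.

Lemma \ref{lem:sound} gives $(Qt^z_j)(z)\geq0$ for all $z$ and $j$. Together with \eqref{eq:sum} and \eqref{eq:psi}, this yields, eventually,
\[
\psi\circ W\leq Q(\psi\circ V).
\]
At a state of even priority $i$ we have $V-W=\delta_i(1-W)$. The bound on the ratio of slopes then gives $\psi(V)-\psi(W)\leq\Lambda\delta_i(1-\psi(W))$. At a state of odd priority $i$ we have $W-V=\delta_iW$, and likewise $\psi(W)-\psi(V)\geq(\delta_i/\Lambda)\psi(W)$.

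Put $\delta'_i=\Lambda\delta_i$ for even $i$ and $\delta'_i=\delta_i/\Lambda$ for odd $i$. Then $\psi\circ V\leq\Phi_{\delta'}(\psi\circ W)$, and so
\[
\psi\circ W\leq Q\Phi_{\delta'}(\psi\circ W).
\]
Because $\Lambda$ is constant, the vectors $\delta'$ eventually form a separating sequence. By Lemma \ref{lem:chain}, $\val(C)\geq\limsup\psi(W(z_0))$. Now \eqref{eq:goal} follows from \eqref{eq:liminf} and \eqref{eq:slopes}.
\end{proof}

\subsection{The remaining proofs}

\begin{proof}[Proof of Corollary \ref{cor:as}]
Suppose that $\val^*=1$ for some unbounded $\nu$. By Theorem \ref{thm:synthesis}, the finite-state controller $C=C_{1/2}$ has value one under $\nu_R$. By (F2), it has value one under every law with the same support as $\nu_R$. This support contains $0$ and $\infty$.

Take an erasure channel and consider the following finite turn-based stochastic game. At each fresh time, the maximizer sees the state $z$ and selects a pair consisting of a state of $C$ and a mailbox in $\mathcal B$. Until the next fresh time, $C$ runs from the selected state on the fictitious packets in the selected mailbox. The minimizer selects the distributions.

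The maximizer has a randomized strategy that wins almost surely. It starts with the initial pair of $C$. Whenever a packet arrives, it draws an artificial delay uniformly from the finite values in the support of $\nu_R$, and selects the pair that would have resulted had the packet suffered this delay. This reproduces the closed loop of $C$ under a law with the same support as $\nu_R$.

By (F1), one fixed pair for each $z$ also wins almost surely. This gives a deterministic finite-state controller $C'$ with value one on the erasure channel. By (F2), it has value one on every erasure channel. Every unbounded channel becomes an erasure channel once the packets with positive excess delay are discarded, so $C'$ has value one on all of them.

To decide which case holds, apply Theorem \ref{thm:synthesis} to the erasure channel with $\nu(0)=1/2$ and test whether $\val(C_{1/2})=1$. By that theorem and (F2), the answer depends only on the supports of the distributions of $S$, which may thus be taken rational.
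\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonlinear}]
We use the maximum norm. Let $L_F$ be a rational Lipschitz constant and put $\omega=(r'-r)/(L_F+3)$. Refine the partition of $\mathsf D$ into rational cells of diameter at most $\omega$. Choose a rational representative $\xi_A$ in each cell $A$, with $\xi_0$ among them, and compute a rational point $y_{A,u}$ within $\omega$ of $F(\xi_A,u)$.

The successors of $A$ under $u$ are the cells that meet the closed cube of radius $r+(L_F+1)\omega$ around $y_{A,u}$. If this cube is not contained in $\mathsf D$, a losing sink is a successor too. Adding the held input and the automaton state gives a finite plant $P$.

Every transition of $\Sigma_r$ from a point of $\mathsf D$ projects to a transition of $P$. So a controller for $P$, when fed the cell of $\xi_k$, has at least the same value on $\Sigma_r$.

Conversely, the representative of each successor cell lies within $r+(L_F+3)\omega=r'$ of $F(\xi_A,u)$. If the sink is a successor, so does some point outside $\mathsf D$. Hence every environment of $P$ is imitated by an environment of $\Sigma_{r'}$ that moves between representatives. A controller for $\Sigma_{r'}$, when fed representatives, therefore has at least the same value on $P$. The optimal probability for $P$ is thus at least $\val^*_{r'}$, and Theorem \ref{thm:synthesis} applied to $P$ gives the result.
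\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shared}]
Given a probabilistic finite automaton, let $p_*$ be the supremum of its acceptance probabilities. The plant consists of the automaton together with an absorbing goal state and an absorbing failure state. Letters act as in the automaton. A new input $\#$ leads from accepting states to the goal, and from the other states of the automaton to failure. The input $\bot$ resets the automaton to its initial state.

The controller knows when resets occur, apart from a possible one at time $0$. If it sends $w\#$ anew after each observed reset, and does not send $\#$ before the first one, then almost surely some attempt is completed. The goal is reached with the acceptance probability of $w$.

Conversely, every delivered measurement is followed at once by a reset. So the input sequence of each attempt is fixed before the attempt begins, and the length of the attempt is independent of the moves of the automaton. Given that an attempt delivers $\#$, the goal is reached with the acceptance probability of some word, which is at most $p_*$. Thus $\val^*=p_*$, and (F3) applies.
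\end{proof}

\end{document}
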